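# Preconditioned Stochastic Gradient Langevin Dynamics Can Fail to Learn: Inconsistency and Sharp Slow Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic-gradient sampler has two jobs. It should move quickly over a badly scaled landscape, and its model average should predict as well as the posterior does. Preconditioned Stochastic Gradient Langevin Dynamics (pSGLD) uses RMSprop for the first job and is known to be biased. We show that the bias can destroy the statistical rate, and even consistency. We construct well-specified classifiers, with three trainable weights and one leaky ReLU unit, on which the posterior has excess risk $O(1/N)$ from $N$ observations. On one of them, under a sufficiently wide Gaussian prior, the long-run risk of pSGLD does not tend to zero. On others, whose population loss is convex, it is at least of order $N^{-q/2}$ for any prescribed $q\in(1,2)$. Both bounds hold with decreasing step sizes, for every fixed minibatch size and damping constant, uniformly over the RMSprop decay $\alpha\in[0.99,1)$. The second bound is sharp: when $1-\alpha\le1/N$, pSGLD attains the rate $N^{-q/2}$ on a class of models with bounded scores and a Łojasiewicz inequality, and this class contains the convex examples.

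## Introduction

Bayesian model averaging is attractive for neural networks because it tolerates degenerate landscapes. For well-specified analytic models, under standard conditions, its excess risk is $O(1/N)$ even when the Fisher information is singular (Watanabe 2009). Stochastic Gradient Langevin Dynamics (SGLD) approximates the average from minibatches (Welling and Teh 2011), but it moves slowly when the parameters have different scales.

Li, Chen, Carlson and Carin (2016) addressed this by adding the RMSprop preconditioner to SGLD. A preconditioner that depends on the position requires a correction $\Gamma$ to the drift. Their practical algorithm omits it. Their Corollary 2 asserts, under bounded first and second derivatives, that the omission adds $O((1-\alpha)^2/\alpha^3)$ to the mean squared error. With $\alpha=0.99$ they report very good predictions for ReLU networks.

Rensmeyer and Niggemann (2024) showed that the bias does not vanish as $\alpha\to1$. In the one-dimensional diffusion limit, pSGLD samples the posterior density divided by the preconditioner. With bounded gradients and positive damping this factor is bounded above and below, so it changes the posterior mean of a loss by at most a constant factor. Their result therefore leaves room for a guarantee that would serve most users: pSGLD might be a biased sampler that still learns at the Bayesian rate.

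We show that no such guarantee holds for networks with ReLU units, and we identify the guarantee that does. There are three results, all for the limit of a long run.

1. On a fixed, well-specified network with three trainable weights and a wide Gaussian prior, pSGLD is inconsistent. For all large $N$, with probability bounded below over the data, it assigns on average probability at least $3/4$ to an event of probability $1/2$.
2. Convexity of the population loss does not restore the rate. For each $q\in(1,2)$ there is a convex example on which the risk is at least $cN^{-q/2}$.
3. On a class of models defined by a Łojasiewicz inequality with exponent $q$, the risk is $O((1/N+1-\alpha)^{q/2})$. The second result shows that the exponent $q/2$ cannot be improved.

The lower bounds concern the discrete minibatch algorithm. They allow any $\alpha\in[0.99,1)$, which may depend on $N$. On the same networks, the posterior and the MAP estimate both have risk $O(1/N)$.

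## Related Work

The role of $\Gamma$ is explained by Ma, Chen and Fox (2015). The closest earlier result is that of Rensmeyer and Niggemann (2024), which concerns a fixed one-dimensional target with full-batch gradients. Rajpal, Leimkuhler and Jiang (2025) avoid the bias by using a scalar time change and reweighting. Hitchcock and Hoogland (2025) find pSGLD the most accurate of the samplers in their benchmark on degenerate posteriors, and they point out the lack of theory in that setting. These works do not determine the predictive risk as $N$ grows.

Several failures are known for adaptive optimizers. Reddi, Kale and Kumar (2018) use rare large gradients, with a problem that depends on the decay parameter. Dereich et al. (2025) show that Adam with a fixed decay can miss the minimizer when the data are asymmetric. Wilson et al. (2017) exhibit poor generalization when there are more parameters than observations. Our networks are fixed and have symmetric gradient noise. The failure is driven by the injected Langevin noise, and it persists as $\alpha\to1$.

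The mechanism has a precedent in physics. State-dependent diffusion can produce transport (Büttiker 1987). In particular, two beads joined by a spring crawl forward when their damping depends on the stretch and the noise is out of equilibrium (Kumar, Ramaswamy and Rao 2008; Baule, Kumar and Ramaswamy 2008). We borrow this idea of a Brownian inchworm. What we add is that RMSprop builds one from a ReLU unit, and that its force is large enough to change the statistical rate.

Our proofs also use standard tools: step-size-weighted averages (Lamberton and Pagès 2002; Teh, Thiery and Vollmer 2016), averaging over a fast variable (Kushner and Yin 2003), and the descent argument for approximate stationarity (Ghadimi and Lan 2013).

## Preliminaries

Let $p(y\mid\theta)$, $\theta\in\mathbb R^d$, be a model on a finite set $\mathcal Y$. The data $\mathcal D$ are $N$ independent draws from $P=p(\cdot\mid\theta^*)$. The prior is $\mathcal N(0,\sigma^2I)$ with $\sigma\ge1$. The population loss and the score are

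$$K(\theta)=\mathrm{KL}\big(P\,\|\,p(\cdot\mid\theta)\big),\qquad g(\theta,y)=\nabla_\theta\log p(y\mid\theta).$$

At a ReLU kink we use the right derivative of the activation.

At step $t$, pSGLD draws $n$ data items with replacement and forms their mean score $\bar g_t$ at the current iterate $\theta^t$. Write $\beta=1-\alpha$ and $\gamma(r)=1/(\lambda+r)$, where $\lambda>0$ is the damping constant. Starting from $V_0=0$ and any fixed $\theta^1$, the updates are

$$
\begin{aligned}
V_t&=\alpha V_{t-1}+\beta\,\bar g_t\odot\bar g_t,\qquad G_t=\operatorname{diag}\gamma\big(\sqrt{V_t}\big),\\
\theta^{t+1}&=\theta^t+\frac{\epsilon_t}{2}\Big[G_t\big(N\bar g_t-\theta^t/\sigma^2\big)+\Gamma_t\Big]+\sqrt{\epsilon_tG_t}\,\xi_t ,
\end{aligned}\tag{1}
$$

where the $\xi_t$ are independent standard Gaussian vectors. The practical algorithm has $\Gamma_t=0$. We allow any $\Gamma_t$ that is determined by the past and the current minibatch and satisfies $|\Gamma_t|\le\Gamma_{\max}$.

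**Assumption 1.** *The step sizes are positive, $\epsilon_t\to0$, and $S_T=\sum_{t\le T}\epsilon_t\to\infty$.*

This holds throughout, and it includes every schedule allowed by Assumption 1 of Li et al. Their estimator of the predictive distribution is

$$\hat p_T(y)=\frac1{S_T}\sum_{t=1}^T\epsilon_t\,p(y\mid\theta^t).$$

We measure a prediction $p$ by its excess Brier score $\operatorname{err}(p)=\sum_y(p(y)-P(y))^2$. The long-run risks are

$$R_N^-=\mathbb E_{\mathcal D}\liminf_{T\to\infty}\mathbb E[\operatorname{err}(\hat p_T)\mid\mathcal D],\qquad R_N^+=\mathbb E_{\mathcal D}\limsup_{T\to\infty}\mathbb E[\operatorname{err}(\hat p_T)\mid\mathcal D].$$

By Pinsker's inequality,

$$\operatorname{err}(p)\le2\min\{\mathrm{KL}(P\|p),1\}.\tag{2}$$

Our lower bounds therefore also hold for the excess log loss.

## A Network with Three Trainable Weights

The network has three binary outputs, $y\in\{-1,1\}^3$. Its pre-activations are

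$$u=\theta_1-\eta(\theta_2+\theta_3),\qquad v=\theta_2-\theta_3,\qquad s=\theta_1,$$

which form an invertible linear change of variables. Its logits and likelihood are

$$f(\theta)=\big(\varphi(u),\,v,\,\psi(s)\big),\qquad p(y\mid\theta)=\prod_{j=1}^3\frac{e^{y_jf_j}}{2\cosh f_j}.$$

Here $\varphi$ is a leaky ReLU, with $\varphi(u)=a_+u$ for $u\ge0$ and $\varphi(u)=a_-u$ for $u<0$. We take $a_-=1$ and $a_+=2$, and we let $\eta\in(0,1/2]$ be the absolute constant of Lemma 9. The third activation is either the saturating function $\psi(s)=\tanh^2s$ or, for $m>1$, the convex function

$$\psi_m(s)=\begin{cases}|s|^m/m,&|s|\le1,\\ |s|-1+1/m,&|s|>1.\end{cases}$$

The true parameter is $\theta^*=0$, so the labels are fair coins and $K=\sum_j\log\cosh f_j$. The loss $K$ vanishes only at $0$ and has a bounded Lipschitz gradient. It is convex when $\psi=\psi_m$. The networks do not depend on $N,n,\lambda,\alpha$ or $\sigma$.

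The following heuristic explains the construction. The data hold $u$ and $v$ within about $N^{-1/2}$ of zero, so $u$ acts as a stiff spring between $\theta_1$ and $\theta_2+\theta_3$. When $u>0$, the gradient noise of $\theta_1$ is large and RMSprop slows $\theta_1$ down. More of the relaxation is then done by $\theta_2+\theta_3$ moving up. When $u<0$, more of it is done by $\theta_1$ moving up. Repeated fluctuations thus push $s$ forward with a force of order $N\cdot N^{-1/2}=\sqrt N$.

For $\psi_m$, this force balances the restoring force $Ns^{2m-1}$ at a loss $s^{2m}\approx N^{-m/(2m-1)}$. For the saturating activation, it acts until the prior stops it at $s\approx\sigma^2\sqrt N$. The work done is of order $\sigma^2N$, which outweighs the $O(N)$ likelihood penalty when $\sigma$ is large.

## The Predictive Risk of Preconditioned SGLD

This section first gives the lower bounds and a matching upper bound. It then considers some natural remedies.

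### Large-sample Error Analysis

**Theorem 1.** *Let $\psi=\tanh^2$. For every $\lambda>0$, $n\ge1$ and $\Gamma_{\max}\ge0$ there are $\sigma_0,N_0,c>0$ with the following property. If $\sigma\ge\sigma_0$, $N\ge N_0$ and $\alpha\in[0.99,1)$, then with probability at least $c$ over the data,*

$$\liminf_{T\to\infty}\mathbb E\big[\hat p_T(y_3=1)\mid\mathcal D\big]\ge\frac34 .$$

*In particular, $R_N^-\ge c/32$.*

Thus more data do not remove the error. Theorem 1 uses a plateau of the loss. The next result shows that the rate is lost even without one.

**Theorem 2.** *Let $\psi=\psi_m$ with $m>1$. For every $\lambda>0$, $n\ge1$ and $\Gamma_{\max}\ge0$ there are $N_0,c>0$ such that, for all $\sigma\ge1$, $N\ge N_0$ and $\alpha\in[0.99,1)$,*

$$R_N^-\ge c\,N^{-m/(2m-1)}.$$

For $m=2$ the rate is $N^{-2/3}$, and it approaches $N^{-1/2}$ as $m$ grows. The two theorems are proved in Appendices C and D, using the estimates of Appendices A and B. The underlying statistical problems are easy.

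**Proposition 3.** *For each of these networks and each fixed $\sigma$, the posterior predictive distribution and the MAP prediction have expected excess Brier score $O(1/N)$.*

By the triangle inequality, lower bounds of the same orders hold, for fixed $\sigma$ and large $N$, for the squared distance between $\hat p_T$ and the posterior predictive distribution. This is the mean squared error studied by Li et al.

For the upper bound we return to a general model on a finite set $\mathcal Y$.

**Assumption 2.** *There are $L<\infty$ and $q\in[1,2]$ such that, for all $\theta$ and $y$:*

1. *$|g(\theta,y)|\le L$, $\mathbb E_Pg(\theta,\cdot)=-\nabla K(\theta)$, and $\nabla K$ is $L$-Lipschitz;*
2. *$\theta\cdot\nabla K(\theta)\ge-L$;*
3. *$\min\{K(\theta),1\}\le L|\nabla K(\theta)|^q$.*

**Theorem 4.** *Under Assumption 2, for all $\alpha\in[0,1)$, $n\ge1$ and $\sigma\ge1$,*

$$R_N^+\le C\Big(\frac1N+1-\alpha\Big)^{q/2},$$

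*where $C$ depends only on $L,\lambda,\Gamma_{\max},d$ and $|\mathcal Y|$.*

Proposition 3 and Theorem 4 are proved in Appendix E. The proof of Theorem 4 shows only that the iterates have a small population gradient. Theorem 2 says that, in the worst case, pSGLD predicts no better than an arbitrary point with $|\nabla K|\approx N^{-1/2}$.

### Practical Remedies

**Tuning $\alpha$.** Corollary 2 of Li et al. suggests moving $\alpha$ toward one. The best that this can achieve is as follows.

**Corollary 5.** *Fix $\lambda,n,\sigma$ and $\Gamma_{\max}$.*

*(a) Let $q\in(1,2)$. The network with $\psi=\psi_m$ and $m=q/(2q-2)$ satisfies Assumption 2, and on it $\inf_{\alpha\in[0.99,1)}R_N^\pm=\Theta(N^{-q/2})$.*

*(b) If a model satisfies part 1 of Assumption 2 and $K$ is convex with a bounded set of minimizers, then $R_N^+=O(N^{-1/2})$ whenever $1-\alpha\le1/N$. No larger exponent holds for all such models, however $\alpha\in[0.99,1)$ is chosen.*

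**Keeping the $\Gamma$ term.** Differentiating $G_t$ through the current minibatch gradient gives

$$\Gamma_{t,i}=-\frac{\beta\,\bar g_{t,i}\,\partial_i\bar g_{t,i}}{\sqrt{V_{t,i}}\,\big(\lambda+\sqrt{V_{t,i}}\big)^2},$$

taken as zero when $V_{t,i}=0$. Since $V_{t,i}\ge\beta\bar g_{t,i}^2$, its size is at most $|\partial_i\bar g_{t,i}|/\lambda^2$. Suppose that second derivatives are computed piecewise, as automatic differentiation does. Then this term is bounded for $\psi=\tanh^2$ and for $\psi_m$ with $m\ge2$. In those cases the lower bounds apply with the term included.

**Changing the preconditioner.** The particular function $1/(\lambda+r)$ is not the cause of the failure.

**Corollary 6.** *In (1), let $\gamma:[0,\infty)\to(0,\infty)$ be any nonconstant $C^2$ function, and fix $n$. There are $a_-,a_+,\eta>0$ and $\alpha_0<1$ such that Theorems 1 and 2 and Proposition 3 hold for the resulting networks, with $[0.99,1)$ replaced by $[\alpha_0,1)$.*

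Both corollaries are proved in Appendix F.

## Conclusion

The bias of pSGLD can be statistically decisive. On a small well-specified network with a wide prior, the algorithm is inconsistent. Under Assumption 2, its best worst-case rate is set by the Łojasiewicz exponent, whereas the posterior attains $1/N$ on the examples.

The results have limits. The networks are constructed examples whose other weights are fixed, and we do not claim that the same failure occurs on common benchmarks. We let $T\to\infty$ first and do not bound the time needed to observe the effect. The constructions use a ReLU kink at the true parameter. Whether a fixed smooth network with fixed damping can lose the rate as $\alpha\to1$ is not decided here.

---

# Supplementary Material

## A. The averaged dynamics

### Details on the notation

In Appendices A–D, the constants $c,C>0$ depend only on the network, $\gamma$, $n$ and $\Gamma_{\max}$. They do not depend on $N$, $\alpha$, $\sigma$, the data or the step sizes. The same convention applies to $O(\cdot)$ and to the words "large $N$". A primed constant $C'$ may also depend on $N$, $\alpha$, $\sigma$, the data, the step sizes, the initial point and the test function.

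The data are fixed. Let $P_N$ be their empirical distribution, and put

$$\Delta=\sqrt N\sum_y|P_N(y)-P(y)|.$$

Then $\mathbb E_{\mathcal D}\Delta^2\le|\mathcal Y|$. By the multinomial central limit theorem, $\Pr(\Delta\le\kappa)$ has a positive limit for every $\kappa>0$.

Let $\mathbb E_t$ denote expectation given everything before minibatch $t$ is drawn. For a process $X_t$, write

$$\langle X\rangle=\frac1{S_T}\sum_{t\le T}\epsilon_t\,\mathbb EX_t .$$

Functions of $\theta$ are evaluated at $\theta^t$. For each $T$ this is an expectation under a probability measure. Relations between such averages are understood up to a term that vanishes as $T\to\infty$ with everything else fixed.

Call $\Phi$ *admissible* if it is $C^3$ and its derivatives up to order three grow at most exponentially.

**Lemma 7.** *Consider any model with bounded scores. Then $\sup_t\mathbb Ee^{a|\theta^t|}<\infty$ for every $a$. Put $b_t=\mathbb E_t[G_t(N\bar g_t-\theta^t/\sigma^2)+\Gamma_t]$ and $D_t=\mathbb E_tG_t$. For every admissible $\Phi$,*

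$$\Big\langle b\cdot\nabla\Phi+\sum_iD_i\,\partial_{ii}\Phi\Big\rangle=0 .$$

**Proof.** Bounded scores give $c\le G_{t,i}\le C$. Fix a real $a$ and put $x=a\theta^t_i$. Given the past and the minibatch, the expectation of $e^{a\theta_i^{t+1}}$ is at most

$$\exp\Big(\Big(1-\frac{\epsilon_tG_{t,i}}{2\sigma^2}\Big)x+C'\epsilon_t\Big).$$

Suppose $\epsilon_t$ is small. If $x$ exceeds a large fixed threshold, this is at most $(1-\epsilon_t)e^x$. Below the threshold it is at most $e^x+C'\epsilon_t$, by the mean value theorem. Hence

$$\mathbb Ee^{a\theta_i^{t+1}}\le(1-\epsilon_t)\,\mathbb Ee^{a\theta_i^t}+C'\epsilon_t ,$$

which gives the moment bound.

Taylor's formula and the moment bound now give

$$\Big|\mathbb E\Phi(\theta^{t+1})-\mathbb E\Phi(\theta^t)-\frac{\epsilon_t}2\mathbb E\Big[b_t\cdot\nabla\Phi+\sum_iD_{t,i}\partial_{ii}\Phi\Big]\Big|\le C'\epsilon_t^{3/2}.$$

Sum over $t$ and divide by $S_T$. ∎

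### Averaging over the RMSprop memory

Let $w_{t,i}=\sqrt{\alpha V_{t-1,i}}$. Then $G_{t,i}\bar g_{t,i}=h(\bar g_{t,i},w_{t,i})$, where

$$h(g,w)=g\,\gamma\big(\sqrt{w^2+\beta g^2}\big).$$

The function $h$ is odd in $g$, and $\partial_gh=\mu(w,\sqrt\beta g)$. Here, for $z\in\mathbb R^2$ and $r=|z|$,

$$\mu(z)=\gamma(r)+\gamma'(r)\frac{z_2^2}{r}=\frac{\lambda+z_1^2/r}{(\lambda+r)^2},\qquad\mu(0)=\gamma(0).\tag{3}$$

On bounded sets, $\mu$ is Lipschitz and lies between two positive constants.

For a bounded random variable $X$ with independent copies $X_0,X_1,\dots$, define

$$z(X)=\Big(\Big(\beta\sum_{l\ge1}\alpha^lX_l^2\Big)^{1/2},\ \sqrt\beta X_0\Big),\qquad M(X)=\mathbb E\mu(z(X)).$$

The number $M(X)$ is the mobility of a coordinate whose gradient noise is $X$. For coupled variables, the triangle inequality in $\ell^2$ gives

$$|z(X)-z(X')|\le|z(X-X')|,\qquad \mathbb E|z(X-X')|^2=\mathbb E(X-X')^2.\tag{4}$$

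Let $\zeta$ be the mean of $n$ independent uniform vectors in $\{-1,1\}^3$, and put

$$M_1^\pm=M(a_\pm\zeta_1),\qquad M_2^\pm=M(\zeta_2+\eta a_\pm\zeta_1).$$

In formulas that depend on $\theta$, the superscript is $+$ when $u\ge0$ and $-$ otherwise.

**Lemma 8.** *For the three-weight networks, every admissible $\Phi$ satisfies $\langle\mathcal L\Phi\rangle=0$, where*

$$\mathcal L\Phi=\sum_i\Big(-N\bar M_i(\theta)\,\partial_iK-\frac{D_i\theta_i}{\sigma^2}+e_i\Big)\partial_i\Phi+\sum_iD_i\,\partial_{ii}\Phi .$$

*The random coefficients satisfy $c\le D_i\le C$ and $|e|\le C(1+\sqrt N\Delta)$. The functions $\bar M_i$ satisfy $c\le\bar M_i\le C$ and, with $\omega=|\nabla K|+\Delta^{1/2}N^{-1/4}$,*

$$|\bar M_1-M_1^\pm|\le C(\omega+|\psi'(s)|),\qquad|\bar M_2-M_2^\pm|+|\bar M_3-M_2^\pm|\le C\omega.\tag{5}$$

**Proof.** *The drift.* Let $J_i=\partial_if$, so that

$$J_1=(a_\pm,0,\psi'),\qquad J_2=(-\eta a_\pm,1,0),\qquad J_3=(-\eta a_\pm,-1,0).$$

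If $\zeta'$ is the mean label of a minibatch, then $\bar g_i=J_i\cdot\zeta'-\partial_iK$. We can couple $\zeta'$ and $\zeta$ so that they differ with probability at most $n\Delta/\sqrt N$. By symmetry, $\mathbb Eh(J_i\cdot\zeta,w)=0$. Therefore

$$N\,\mathbb E_t[G_{t,i}\bar g_{t,i}]=-N\,m_i(\theta^t,w_{t,i})\,\partial_iK+O(\sqrt N\Delta),$$

where

$$m_i(\theta,w)=\int_0^1\mathbb E\,\mu\big(w,\sqrt\beta(J_i\cdot\zeta-\tau\partial_iK)\big)\,d\tau .$$

Let $w_i^\theta=z_1(J_i\cdot\zeta'-\partial_iK)$ be the memory produced by an infinite run of minibatches at a frozen $\theta$. Define $\bar M_i(\theta)=\mathbb E\,m_i(\theta,w_i^\theta)$.

By (4) and the coupling, $|\bar M_i-M(J_i\cdot\zeta)|\le C\omega$. Both $J_2\cdot\zeta$ and $J_3\cdot\zeta$ have the law of $\zeta_2+\eta a_\pm\zeta_1$, and $|J_1\cdot\zeta-a_\pm\zeta_1|\le|\psi'|$. This proves (5).

In view of Lemma 7, it remains to show that $\langle Z(\theta^t,w_{t,i})\rangle=0$, where

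$$Z(\theta,w)=F(\theta)\big(m_i(\theta,w)-\bar M_i(\theta)\big),\qquad F=\partial_iK\,\partial_i\Phi .$$

*Time near the kink.* Apply Lemma 7 to $\sqrt{u^2+\tau^2}$. Its gradient is bounded uniformly in $\tau$, and its second-order term is at least $(c/\tau)\mathbf 1\{|u|\le\tau\}$. Thus

$$\langle\mathbf 1\{|u|\le\tau\}\rangle\le C\tau\sup_t\mathbb E|b_t| .$$

By this estimate, the moment bound and Cauchy–Schwarz, it suffices to treat a continuous $F$ with compact support in $\{u\ne0\}$. The scores are continuous on $\{u\neq0\}$. So $Z$ is then uniformly continuous, and Lipschitz in $w$.

*Freezing the parameter.* Fix a lag $j$. Define $w'_t$ like $w_{t,i}$, but use only minibatches $t-j,\dots,t-1$ and evaluate all their scores at $\theta^{t-j}$. Since $\epsilon_t\to0$, we have $\max_{l\le j}|\theta^{t-l}-\theta^t|\to0$ in probability. Hence

$$\limsup_{t\to\infty}\big|\mathbb EZ(\theta^t,w_{t,i})-\mathbb EZ(\theta^{t-j},w'_t)\big|\le C'\alpha^{j/2}.$$

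These $j$ minibatches are independent of $\theta^{t-j}$, and $\mathbb EZ(\theta,w_i^\theta)=0$ for every $\theta$. So $|\mathbb EZ(\theta^{t-j},w'_t)|\le C'\alpha^{j/2}$. The constants do not depend on $j$, and we let $j\to\infty$. ∎

The next lemma shows that the relative mobility of $\theta_1$ drops across the kink.

**Lemma 9.** *Let $a_-=1$ and $a_+=2$. There are absolute constants $\eta\in(0,1/2]$ and $c>0$ such that, for all $\lambda>0$, $n\ge1$ and $\alpha\in[0.99,1)$,*

$$\log\frac{M_1^-}{M_2^-}-\log\frac{M_1^+}{M_2^+}\ge\frac c{1+\lambda\sqrt n}.$$

**Proof.** All constants in this proof are absolute. Replacing $\zeta$ by $\sqrt n\zeta$ and $\lambda$ by $\sqrt n\lambda$ multiplies the four mobilities by the same factor. We make this replacement, so that $\mathbb E\zeta_j^2=1$.

We use the variables $X=a\zeta_1$ with $a\in[1,2]$ and $X=\zeta_2+x\zeta_1$ with $x\in[0,1]$. They are weighted sums of independent signs, so $\mathbb EX^2\in[1,4]$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. Write $z=z(X)$ and $r=|z|$.

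*Bounds on $r$.* The Paley–Zygmund inequality gives $\Pr(X^2\ge1/2)\ge1/12$. For $\tau>0$, put $x_l=\tau\beta\alpha^l/2$. Since $1-e^{-x}\ge x/(1+x)$,

$$\mathbb Ee^{-\tau r^2}\le\exp\Big(-\frac1{12}\sum_{l\ge0}\frac{x_l}{1+x_l}\Big)\le\exp\Big(-\frac{\log(1+\tau\beta/2)}{12\log(1/\alpha)}\Big)\le\Big(1+\frac\tau{200}\Big)^{-8}.$$

The second step compares the sum with an integral. The third uses $\log(1/\alpha)\le\beta/0.99$ and the fact that $\beta^{-1}\log(1+\tau\beta/2)$ decreases in $\beta$. Hence $\mathbb Er^{-4}=\int_0^\infty\tau\,\mathbb Ee^{-\tau r^2}d\tau\le C$, and so

$$\mathbb E(\lambda+r)^{-4}\le C(1+\lambda)^{-4}.\tag{6}$$

By Paley–Zygmund for $z_1^2$ and Markov's inequality for $r^2$, the event $\mathcal E=\{z_1\ge1/2,\ r\le10\}$ has probability at least $1/12-1/25$. Combining this with (3) and (6) gives

$$\frac c{1+\lambda}\le M(X)\le\frac C{1+\lambda}.\tag{7}$$

*The first coordinate.* For $a\in[1,2]$,

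$$-\frac d{da}\mu(az)=\frac{\lambda(2r-z_1^2/r)+az_1^2}{(\lambda+ar)^3}.$$

This is nonnegative, and on $\mathcal E$ it is at least $c(1+\lambda)^{-2}$. So $M_1^--M_1^+\ge c(1+\lambda)^{-2}$.

*The other coordinates.* The function $z_2^2/r$ is $2$-Lipschitz, so (3) gives $|\nabla\mu|\le5(\lambda+r)^{-2}$. Integrate along $X=\zeta_2+x\zeta_1$ for $x\in[\eta,2\eta]$. By (4), (6) and Cauchy–Schwarz,

$$|M_2^+-M_2^-|\le C\eta(1+\lambda)^{-2}.$$

By (7), the left side of the lemma is at least $(c-C\eta)/(1+\lambda)$. Choose $\eta$ small. ∎

## B. Two drift estimates

The derivatives of $K$ in the coordinates $(u,v,s)$ are

$$K_u=\varphi'(u)\tanh\varphi(u),\qquad K_v=\tanh v,\qquad K_s=\psi'(s)\tanh\psi(s).$$

Each has the sign of its argument, and

$$\nabla K=(K_u+K_s,\ K_v-\eta K_u,\ -K_v-\eta K_u).$$

Put $Q=K_u^2+K_v^2$ and $B=|K_s|+|\psi'(s)K_u|$. Then $|\nabla K|^2$ is comparable to $Q+K_s^2$.

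A tilde denotes convolution with a smooth probability density supported in the ball of radius $1/N$. For a function with bounded Lipschitz gradient, the result is admissible, has Hessian $O(1)$, and has gradient within $O(1/N)$ of the original.

The first estimate makes the forward force precise.

**Lemma 10.** *There is a constant $\kappa\in(0,1]$ such that the following holds when $\Delta\le\kappa$ and $N$ is large. There is an admissible $Y$ with*

$$\mathcal LY\ge c\sqrt N+NQ-C\big(NB+|\theta|/\sigma^2\big).\tag{8}$$

*Moreover, $c\le|\nabla Y|\le C$ and $Y\le s+C$ everywhere, and $|Y-s|\le C$ when $|u|,|v|\le1$.*

**Proof.** Define

$$\rho^\pm=\frac{M_1^\pm}{M_1^\pm+2\eta^2M_2^\pm},\qquad\rho=\frac{\rho^++\rho^-}2 .$$

Lemma 9 gives $\rho^--\rho^+\ge c$. Let $K_0=\log\cosh\varphi(u)+\log\cosh v$ and $\chi=\sqrt{u^2+1/N}$. We take

$$Y=s-\rho u+\delta\chi-A\tilde K_0,$$

and choose the constants in the order $\delta$, $A$, $\kappa$.

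Let $\mathcal L_0$ be $\mathcal L$ without the prior term and without $e$. By the formula for $\nabla K$,

$$
\begin{aligned}
\mathcal L_0s&=-N\bar M_1(K_u+K_s),\\
\mathcal L_0u&=-N\big[\bar M_1(K_u+K_s)+\eta^2(\bar M_2+\bar M_3)K_u-\eta(\bar M_2-\bar M_3)K_v\big].
\end{aligned}
$$

Put $E=NB+NQ+\sqrt N\Delta$. Young's inequality gives $N\omega\sqrt Q\le CE$. So (5) yields

$$\mathcal L_0s=-NM_1^\pm K_u+O(E),\qquad\mathcal L_0u=-N(M_1^\pm+2\eta^2M_2^\pm)K_u+O(E).$$

Both $\rho-\rho^\pm$ and $K_u$ have the sign of $u$. Therefore

$$\mathcal L_0(s-\rho u)=N(M_1^\pm+2\eta^2M_2^\pm)(\rho-\rho^\pm)K_u+O(E)\ge cN|K_u|-CE .$$

Next, $|\chi'|\le1$ and $\chi''\ge\frac13\sqrt N\,\mathbf 1\{|u|\le N^{-1/2}\}$. Hence

$$\mathcal L_0\chi\ge c\sqrt N\,\mathbf 1\{|u|\le N^{-1/2}\}-CN|K_u|-CE .$$

When $|u|>N^{-1/2}$ we have $N|K_u|\ge c\sqrt N$. So for a small constant $\delta\in(0,1]$,

$$\mathcal L_0(s-\rho u+\delta\chi)\ge c\sqrt N-CE\quad\text{everywhere}.$$

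Finally,

$$
\begin{aligned}
-\mathcal L_0\tilde K_0&=N\big[\bar M_1K_u(K_u+K_s)+\bar M_2(K_v-\eta K_u)^2+\bar M_3(K_v+\eta K_u)^2\big]+O(1)\\
&\ge cNQ-CN|K_s|-C .
\end{aligned}
$$

Choose $A$ large enough to absorb the term $NQ$ in $CE$ and leave $NQ$ over. Since $K_0\ge c|u|-C$, we can also make $A$ large enough that $Y\le s+C$. Restoring the prior term and $e$ gives

$$\mathcal LY\ge c\sqrt N+NQ-C\big(NB+|\theta|/\sigma^2+1+\sqrt N\Delta\big).$$

This implies (8) for small $\kappa$ and large $N$. The remaining claims hold because $Y-s$ is a $C$-Lipschitz function of $(u,v)$ alone and is $O(1)$ at the origin. ∎

The second estimate confines the iterates.

**Lemma 11.** *If $\Delta\le1$ and $N$ is large, then*

$$\langle|\theta|^2\rangle\le C\sigma^4N,\qquad\big\langle|\theta|\,\mathbf 1\{|\theta|>\sigma^2N^{3/4}\}\big\rangle\le Ce^{-cN^{5/4}},\qquad\langle|\nabla K|^2\rangle\le\frac CN .$$

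**Proof.** Put $x=(\theta_1/(2\eta),\theta_2,\theta_3)$ and $H=\max_i|x_i|$, so that $u=2\eta\big(x_1-\frac{x_2+x_3}2\big)$. We claim that

$$|x_i|=H\quad\Longrightarrow\quad x_i\,\partial_iK\ge0 .$$

If $x_1=H$, then $u\ge0$ and $s\ge0$, so $\partial_1K\ge0$. If $x_2=H$, then $v\ge0$ and $u\le\eta v$. With $a=\max(a_-,a_+)$ we have $\eta a\le1$, and so

$$\eta K_u\le\eta a\tanh(\eta av)\le\tanh v .$$

Thus $\partial_2K\ge0$. The other cases follow by changing signs or exchanging $x_2$ and $x_3$.

For a general point, move $x_i$ to $\operatorname{sgn}(x_i)H$. Since $\nabla K$ is Lipschitz, the claim gives

$$\operatorname{sgn}(x_i)\,\partial_iK\ge-C(H-|x_i|).$$

Take $\Phi=\sum_i\cosh(\sqrt Nx_i)$. The likelihood terms of $\mathcal L\Phi$ are at most

$$CN^{3/2}\sum_i(H-|x_i|)e^{\sqrt N|x_i|}\le CNe^{\sqrt NH}.$$

The same bound holds for the $e$ terms and the second-order terms. The prior terms sum to at most $-c\sqrt NH\sinh(\sqrt NH)/\sigma^2$. Hence

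$$\mathcal L\Phi\le Ne^{\sqrt NH}\Big(C-\frac{cH}{\sigma^2\sqrt N}\Big).$$

For $H_0=C_0\sigma^2\sqrt N$ with $C_0$ large, it follows that $\mathcal L\Phi\le-Ne^{\sqrt NH}+CNe^{\sqrt NH_0}$. Lemma 8 then gives

$$\big\langle e^{\sqrt N(H-H_0)}\big\rangle\le C .$$

This implies the first bound. When $|\theta|>\sigma^2N^{3/4}$ we have $H\ge2H_0$, so $|\theta|\le Ce^{\sqrt N(H-H_0)}e^{-\sqrt NH/4}$. This gives the second bound.

For the third, Young's inequality gives

$$\mathcal L\tilde K\le-cN|\nabla K|^2+C\Big(1+\frac{|\theta|^2}{\sigma^4N}\Big).$$

Average this and use the first bound. ∎

## C. The proof for Theorem 1

**Proof.** Assume $\Delta\le\kappa$, which has probability at least $c$ for large $N$. For $\psi=\tanh^2$, the bound $Y\le s+C$ gives

$$B\le C|\psi'(s)|\le Ce^{-2|s|}\le\frac C{1+e^{2Y}} .$$

Let $\Phi=\int_0^Ye^{\Lambda(x)}dx$, where

$$\Lambda(x)=-\frac{C_1N}2\log(1+e^{-2x})-c_1\sqrt N\,x,\qquad\Lambda'(x)=\frac{C_1N}{1+e^{2x}}-c_1\sqrt N .$$

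For large $N$ we have $\Lambda(x)\le-c_1\sqrt N|x|$ for all $x$, and $\Phi$ is admissible. By the chain rule,

$$\mathcal L\Phi=e^{\Lambda(Y)}\Big(\mathcal LY+\Lambda'(Y)\sum_iD_i(\partial_iY)^2\Big).$$

The sum lies between two positive constants. Choose $C_1$ large and $c_1$ small. Then (8) gives, for some constants $c_2$ and $C_2$,

$$\mathcal L\Phi\ge e^{\Lambda(Y)}\big(2c_2\sqrt N+NQ-C_2|\theta|/\sigma^2\big).$$

Let $\mathcal B=\{C_2|\theta|/\sigma^2>c_2\sqrt N+NQ\}$ and $\mathcal C=\{|u|,|v|,|s|\le1\}$. We bound $\mathcal L\Phi$ on three regions.

- Outside $\mathcal B$ we have $\mathcal L\Phi\ge0$. For large $N$ this region contains $\mathcal C$. On $\mathcal C$ we have $|Y|\le C$, and so $\mathcal L\Phi\ge e^{-C_3N}$.
- On $\mathcal B\cap\{|\theta|\le\sigma^2N^{3/4}\}$ we have $Q\le CN^{-1/4}$, so $|u|,|v|\le1$. We also have $|\theta|\ge c\sigma^2\sqrt N$, and hence $|Y|\ge c\sigma^2\sqrt N$. Thus $\mathcal L\Phi\ge-CN^{3/4}e^{-c_3\sigma^2N}$.
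- On the rest of $\mathcal B$ we have $\mathcal L\Phi\ge-C|\theta|$.

Lemmas 8 and 11 now give

$$\langle\mathbf 1_{\mathcal C}\rangle\le Ce^{C_3N}\big(N^{3/4}e^{-c_3\sigma^2N}+e^{-cN^{5/4}}\big).$$

None of the constants depends on $\sigma$. For $\sigma^2\ge\max\{1,2C_3/c_3\}$, the right side is at most $C/N$.

If $|u|>1$ or $|v|>1$, then $|\nabla K|\ge c$. By Lemma 11 this set also has average mass at most $C/N$. So $\langle\mathbf 1\{|s|\le1\}\rangle\le C/N$. Since $\psi\ge0$ and $\tanh(\tanh^21)>0.52$, we obtain $\langle\tanh\psi\rangle\ge1/2$ for large $N$.

Now $\mathbb E\,\hat p_T(y_3=1)=\frac12(1+\langle\tanh\psi\rangle)$, which proves the first claim. Cauchy–Schwarz and Jensen's inequality give

$$\mathbb E\operatorname{err}(\hat p_T)\ge\frac18\,\mathbb E\Big(\sum_yy_3\,\hat p_T(y)\Big)^2\ge\frac18\langle\tanh\psi\rangle^2,\tag{9}$$

which proves the second. ∎

## D. The proof for Theorem 2

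**Proof.** Again assume $\Delta\le\kappa$. Put $\bar s=\min\{|s|,1\}$. For $\psi=\psi_m$,

$$|\psi'|=\bar s^{\,m-1},\qquad c\,\bar s^{\,2m-1}\le|K_s|\le\bar s^{\,2m-1},\qquad\tanh\psi\ge c\,\bar s^{\,m}.$$

Averaging (8) gives

$$c\sqrt N\le N\langle|K_s|\rangle+N\langle|\psi'K_u|\rangle+\langle|\theta|\rangle/\sigma^2 .$$

We show that the last two terms are negligible. By Lemma 11, $\langle K_u^2+K_s^2\rangle\le C/N$. Jensen's inequality gives $\langle\psi'^2\rangle\le CN^{-(m-1)/(2m-1)}$. By Cauchy–Schwarz,

$$N\langle|\psi'K_u|\rangle\le C\sqrt N\,N^{-(m-1)/(4m-2)}.$$

Also $|\nabla K|\ge c$ when $|\theta|>1$, so Lemma 11 gives

$$\langle|\theta|\rangle\le1+\langle|\theta|^2\rangle^{1/2}\langle\mathbf 1\{|\theta|>1\}\rangle^{1/2}\le C\sigma^2 .$$

For large $N$ we therefore have both

$$\langle|K_s|\rangle\ge cN^{-1/2}\qquad\text{and}\qquad\langle K_s^2\rangle\le C/N .$$

By the Paley–Zygmund inequality, the set $\{|K_s|\ge cN^{-1/2}\}$ has average mass at least $c$, after decreasing $c$. On this set, $\tanh\psi\ge cN^{-m/(4m-2)}$. Since $\psi\ge0$ everywhere,

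$$\langle\tanh\psi\rangle\ge cN^{-m/(4m-2)}.$$

Apply (9) and use $\Pr(\Delta\le\kappa)\ge c$. ∎

## E. The proofs for Proposition 3 and Theorem 4

**Proof of Proposition 3.** Let $\bar y$ be the mean label. The likelihood is proportional to $\exp(N\bar y\cdot f-NK)$. By Hoeffding's inequality, $\max_j|\bar y_j|\le1/2$ except with probability $6e^{-N/8}$. Since $\operatorname{err}\le2$, we may work on this event.

The convex conjugate of $\log\cosh$ is at most $x^2$ on $[-1,1]$. Hence

$$|\bar y\cdot f|\le2|\bar y|^2+K/2 .$$

Comparing the MAP estimate with $\theta=0$ shows that it satisfies $K\le\bar y\cdot f$, and so $K\le4|\bar y|^2$.

For the posterior, let $Z(x)$ be the prior expectation of $e^{-xK}$. On the unit ball, $K$ is comparable to $u^2+v^2+|s|^{2m}$, with $m=2$ for $\psi=\tanh^2$. Outside the ball, $K$ is bounded below by a positive constant. So $Z(x)=\Theta(x^{-1-1/(2m)})$ as $x\to\infty$. By Jensen's inequality,

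$$\frac N4\,\mathbb E[K\mid\mathcal D]\le\log\mathbb E\big[e^{NK/4}\mid\mathcal D\big]\le4N|\bar y|^2+\log\frac{Z(N/4)}{Z(3N/2)} .$$

The last term is bounded in $N$, and $\mathbb E_{\mathcal D}|\bar y|^2=3/N$. Both claims follow from (2) and the convexity of $\operatorname{err}$. ∎

**Proof of Theorem 4.** Here the constants depend only on the quantities named in the theorem. The entry $G_{t,i}$ is within $C\sqrt\beta$ of $\gamma(w_{t,i})$, which is known before minibatch $t$ is drawn. Also $\mathbb E_t\bar g_t=-\nabla K+O(\Delta/\sqrt N)$. With $U=NK+|\theta|^2/(2\sigma^2)$, it follows that

$$b_t=-D_t\nabla U(\theta^t)+O\big(1+\sqrt N\Delta+N\sqrt\beta\big).$$

The gradient of $U$ is $(NL+1)$-Lipschitz, and $D_{t,i}\ge1/(\lambda+L)$. So

$$\mathbb E_tU(\theta^{t+1})-U(\theta^t)\le\epsilon_t\Big(-c|\nabla U|^2+C(N+N\Delta^2+N^2\beta)\Big)+C'\epsilon_t^2(1+|\theta^t|^2).$$

Sum over $t$, and use $U\ge0$ and the moment bound of Lemma 7. This gives

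$$\langle|\nabla U|^2\rangle\le C(N+N\Delta^2+N^2\beta).$$

Part 2 of Assumption 2 gives $|\nabla U|^2\ge N^2|\nabla K|^2-2NL$. Hence

$$\langle|\nabla K|^2\rangle\le C\Big(\frac{1+\Delta^2}N+\beta\Big).$$

By the convexity of $\operatorname{err}$, inequality (2) and part 3 of Assumption 2,

$$\mathbb E\operatorname{err}(\hat p_T)\le2L\langle|\nabla K|^q\rangle\le2L\langle|\nabla K|^2\rangle^{q/2}.$$

Take the expectation over the data, using Jensen's inequality and $\mathbb E_{\mathcal D}\Delta^2\le|\mathcal Y|$. ∎

## F. The proofs for Corollaries 5 and 6

**Proof of Corollary 5.** (a) Here $q=2m/(2m-1)$. Part 1 of Assumption 2 follows from the formulas for $J_i$ and $\nabla K$. Part 2 holds because $\theta\cdot\nabla K=uK_u+vK_v+sK_s\ge0$. Outside the unit ball, $|\nabla K|\ge c$. Inside it,

$$K\le C(u^2+v^2+|s|^{2m})\le C(Q+|K_s|^q)\le C|\nabla K|^q .$$

This gives part 3. Now apply Theorem 2, and Theorem 4 with $\alpha=1-1/N$.

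(b) Convexity and the bounded set of minimizers give $|\theta-\theta^*|\le C(1+K)$. Convexity also gives

$$0\le K\le(\theta-\theta^*)\cdot\nabla K .$$

Hence $K/(1+K)\le C|\nabla K|$ and $\theta\cdot\nabla K\ge-L|\theta^*|$. So Assumption 2 holds with $q=1$ and a larger $L$, and Theorem 4 applies. Theorem 2 with $m$ large excludes every exponent above $1/2$. ∎

**Proof of Corollary 6.** Apart from the proof of Lemma 9, Appendices A–D use only the following facts about $\gamma$, $a_\pm$ and $\eta$, uniformly in $\alpha$:

1. $a_\pm>0$ and $\eta\max(a_-,a_+)\le1$;
2. on the bounded range of arguments that occurs, $\gamma$ and $\mu$ lie between positive constants and $\mu$ is Lipschitz;
3. $M_1^-/M_2^--M_1^+/M_2^+\ge c$.

Here $\mu$ is defined by the first expression in (3).

Since $\gamma$ is continuous and nonconstant, we can choose $a_\pm>0$ with $\gamma(a_+/\sqrt n)<\gamma(a_-/\sqrt n)$. Since $\gamma$ is $C^2$, the function $\mu$ is Lipschitz on bounded sets. In every use of $\mu$ we have $|z_2|\le C\sqrt\beta$, so $|\mu(z)-\gamma(|z|)|\le C\sqrt\beta$. This gives fact 2 when $\alpha$ is close to one.

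For bounded $X$, the variable $|z(X)|^2$ has mean $\mathbb EX^2$ and variance $O(\beta)$. Therefore $M(X)\to\gamma(\sqrt{\mathbb EX^2})$ as $\alpha\to1$, and

$$\frac{M_1^\pm}{M_2^\pm}\longrightarrow\frac{\gamma(a_\pm/\sqrt n)}{\gamma\big(\sqrt{(1+\eta^2a_\pm^2)/n}\big)} .$$

The two denominators have the same limit as $\eta\to0$. Choosing $\eta$ small, and then $\alpha_0$ close to one, gives facts 1 and 3. The proof of Proposition 3 does not depend on the values of $a_\pm$ and $\eta$. ∎
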